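# Which power law does cross-validated PCA measure?

Claude

*Autonomous unpublished manuscript*

## 1. Signal, noise and the cvPCA spectrum

Stringer, Pachitariu, Steinmetz, Carandini and Harris [1] proved that a smooth population code for a $d$-dimensional stimulus has an eigenspectrum decaying faster than $n^{-1-2/d}$. They compared this bound with spectra measured by cross-validated PCA (cvPCA). The comparison rests on two guarantees. For arbitrary noise, the cumulative cvPCA spectrum is asymptotically a lower bound on the true one. For additive noise orthogonal to the signal, cvPCA converges to the true eigenvalues with some zeros inserted. Here we determine how far each guarantee can be taken. Theorem and equation numbers attributed to Ref. [1] refer to its Supplementary Discussion.

Let the response to stimulus $s$ on repeat $r$ be $\phi(s)+\nu_r(s)$, a vector in a real separable Hilbert space. The signal $\phi$ is centered. Given $s$, the noise has mean zero and is independent and identically distributed between repeats. Write $G$ and $B$ for the signal and noise covariances, and $T=G+B$. We assume that both have finite trace.

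Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $G$. Let $\tau_1\ge\tau_2\ge\dots$ be the positive eigenvalues of $T$, with orthonormal eigenvectors $u_j$. The cvPCA method finds principal components on one repeat and measures the covariance between repeats along each. If the $\tau_j$ are distinct, its expected output with unlimited data is

$$\hat\lambda_j=\langle u_j,Gu_j\rangle \tag{1}$$

(Ref. [1], equations 3 and 14). We call (1) the *cvPCA spectrum*. When there are ties, our inequalities hold for any choice of eigenvectors. We also write

$$\rho_j=\hat\lambda_j/\tau_j\in[0,1],\qquad r_n=\sum_{j\le n}\rho_j,\qquad \Lambda_n=\sum_{i>n}\lambda_i,\qquad \hat\Lambda_n=\sum_{j>n}\hat\lambda_j .$$

Thus $\rho_j$ is the fraction of the variance of component $j$ that is signal. Finite sequences are continued by zeros.

### 1.1 Why should noise change an exponent?

**Example 1.** Let the signal have unit variance along the single direction $(e_1+\dots+e_L)/\sqrt L$ in $\mathbb R^L$. Let $T$ be diagonal, with distinct entries slightly above 1. Then $B=T-G$ is a valid noise covariance, and cvPCA reports $L$ eigenvalues equal to $1/L$. One signal dimension has been spread over $L$ components, at a cost of about $L-1$ in noise variance.

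A rough count suggests what happens to a power law. Suppose the signal eigenvalues are $i^{-\alpha}$ and the noise eigenvalues are $j^{-\beta}$, with $\beta<\alpha$. Near variance $t$ there are about $m=t^{-1/\alpha}$ signal dimensions and $n=t^{-1/\beta}$ noise dimensions. If these are thoroughly mixed, each component receives signal variance $mt/n$. As a function of $n$, this is a power law with exponent

$$\alpha_*=1+\beta\,(1-1/\alpha). \tag{2}$$

Finite noise variance requires $\beta>1$. With $\alpha=1+2/d$ and $\beta\downarrow1$, the exponent becomes $1+2/(d+2)$. We will show that arbitrary noise can do this much and no more, and that sampling alone can produce the required mixing.

### 1.2 Summary of results

Theorems 1–3 concern unlimited data and arbitrary noise of finite variance. Theorem 1 makes the one-sided bound of Ref. [1] two-sided. Theorem 2 derives from it an inequality with a sharp constant. Theorem 3 concludes that, among positive non-increasing sequences, **the cvPCA spectra of smooth codes in dimension $d$ are exactly the true spectra of smooth codes in dimension $d+2$**. Here "smooth" means finite expected squared derivative. Each such sequence already occurs with noise of arbitrarily small variance.

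Theorems 4–6 concern a Gaussian model with power-law signal and exactly orthogonal power-law noise, with $\beta<\alpha$. Either $N$ stimuli or $N$ cells are sampled, and the other number is unlimited. At fixed noise amplitude, the behavior at ranks of order $N^\gamma$ is as follows.

- For $0<\gamma<1/2$ and $\beta>1$, signal and noise stay separate, except possibly where two variances nearly coincide.
- For $1/2<\gamma<1$, every component has a vanishing signal fraction. The description by true eigenvalues and zeros therefore fails.
- For $\alpha/(\alpha+\beta)<\gamma<1$, **cvPCA follows a power law with the wrong exponent (2)**. This holds to relative error $o(1)$ at all but a vanishing fraction of ranks, and also after sorting. The threshold $\alpha/(\alpha+\beta)$ cannot be lowered.

When stimuli are sampled, these statements refer to the estimate averaged over the noise of the second repeat. If $\alpha\le2\beta$, the unsorted power law also holds without averaging.

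### 1.3 Relation to earlier work

Pospisil and Pillow [2] showed that cvPCA can be biased in a way that depends on the noise. They introduced an estimator based on spectral moments, and found a faster decay of late modes in visual cortex. Kay et al. [3] developed another estimator of signal covariance, and Davidovich and Roudi [4] studied the uncertainty of fitted exponents. That misaligned eigenvectors flatten a spectrum is the content of the Schur–Horn theorem [5], which takes no account of the noise variance needed to misalign them. To our knowledge, neither the limit of two extra dimensions nor the law (2) has been proved before.

The scale $\sqrt N$ for the accuracy of individual principal components is known. Jirak and Wahl [6] established it for polynomial spectra, up to logarithms, and Theorem 4 is a simple instance of their relative perturbation bounds. Kang et al. [7] studied the effect of eigenvector delocalization on representational similarity. Fleig [8] derived eigenvalue densities for power-law signal in isotropic noise, at a physics level of rigor. Ledoit and Péché [9] computed eigenvector overlaps averaged over a positive fraction of all ranks. We need instead the values at individual ranks of order $o(N)$.

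For this we adapt two ideas from random matrix theory. One is the continuity argument for local laws of Erdős, Schlein and Yau [10]. The other is the use of a trace with two resolvents to control eigenvector overlaps, as in Cipolloni, Erdős and Schröder [11]. Benigni [12] proved an analogous equidistribution of eigenvectors for deformed Wigner matrices.

## 2. Arbitrary noise with unlimited data

### 2.1 A two-sided bound

The first inequality below is the bound of Ref. [1] (theorems 1 and 7), written for tail sums. The second limits how much signal variance can be moved to late components.

**Theorem 1.** *For all integers $m,n\ge0$,*

$$\Lambda_n\le\hat\Lambda_n\le\Lambda_m+(m-r_n)\,\tau_{n+1}. \tag{3}$$

*Proof.* Since $0\preceq G\preceq T$, the operator $G$ vanishes on the kernel of $T$. Hence $\sum\hat\lambda_j=\sum\lambda_i$. The first inequality follows because no $n$ orthonormal directions carry more signal variance than $\lambda_1+\dots+\lambda_n$.

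Let $G_m$ be the part of $G$ belonging to its first $m$ eigenvalues, and put

$$C_{jk}=\langle u_j,G_mu_k\rangle/\sqrt{\tau_j\tau_k}.$$

Every finite principal submatrix of $C$ has rank at most $m$ and lies between $0$ and $I$. Therefore $\sum_jC_{jj}\le m$. Also $0\le C_{jj}\le\rho_j$, so

$$\sum_{i\le m}\lambda_i=\sum_j\tau_jC_{jj}\le m\tau_{n+1}+\sum_{j\le n}(\tau_j-\tau_{n+1})\rho_j=\sum_{j\le n}\hat\lambda_j+(m-r_n)\tau_{n+1}.$$

Subtracting from $\operatorname{Tr}G$ gives the second inequality. □

**Corollary 1.1.** *Suppose $\lambda_n\asymp n^{-\alpha}$ and $\hat\lambda_n\asymp n^{-\hat\alpha}$. If the eigenvalues of $B$ are $O(n^{-\beta})$ with $1\le\beta\le\alpha$, then $\alpha_*\le\hat\alpha\le\alpha$. For any noise of finite variance,*

$$2-1/\alpha\le\hat\alpha\le\alpha .$$

*Proof.* Weyl's eigenvalue inequality gives $\tau_n=O(n^{-\beta})$. Taking $m=\lceil n^{\beta/\alpha}\rceil$ in (3) yields $\Lambda_n\le\hat\Lambda_n=O(n^{1-\alpha_*})$. A summable non-increasing sequence is $O(1/n)$, so $\beta=1$ is always allowed. □

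### 2.2 Noise can add two dimensions, and no more

Let the stimulus be uniform on a closed connected Riemannian manifold of dimension $d$. Call a code *smooth* if $\mathbb E\|\nabla\phi\|^2<\infty$, with the derivative taken in the Sobolev sense. Set

$$a=\frac2d,\qquad b=\frac2{d+2},\qquad\text{so that}\quad(1+a)(1-b)=1.$$

A non-negative non-increasing sequence is the spectrum of some smooth code if and only if

$$\sum_n n^{a}\lambda_n<\infty. \tag{4}$$

This is implicit in the proof of theorem 5 of Ref. [1]. Indeed, let $v_i$ be the nonconstant orthonormal Laplacian eigenfunctions. Their eigenvalues are $\asymp i^a$ by Weyl's law. So $\phi=\sum_i\phi_iv_i$ is smooth exactly when $\sum i^a\|\phi_i\|^2<\infty$. We have $\Lambda_n\le\sum_{i>n}\|\phi_i\|^2$, and summing this with weights $(n+1)^a-n^a$ gives (4). For the converse, take orthogonal $\phi_i$ with $\|\phi_i\|^2=\lambda_i$.

**Theorem 2.** *For any signal and noise of finite variance,*

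$$\sum_n n^{b}\hat\lambda_n\le\Big((1+a)\sum_n n^{a}\lambda_n\Big)^{1-b}(\operatorname{Tr}T)^{b}.$$

*The constant $1+a$ cannot be reduced.*

*Proof.* Define two non-increasing step functions on $(0,\infty)$. Let $f=\lambda_i$ on $(i-1,i]$. Let $\tilde f=\tau_j$ on $(r_{j-1},r_j]$, and $\tilde f=0$ beyond these intervals.

If $r_n\le m\le r_{n+1}$, then $\int_m^\infty\tilde f=\hat\Lambda_n-(m-r_n)\tau_{n+1}$. So (3) gives $\int_x^\infty\tilde f\le\int_x^\infty f$ at every integer $x\ge0$. The left side is convex in $x$ and the right side is linear between integers, so this holds for all $x\ge0$.

Integrate against $ax^{a-1}\,dx$ and write $\delta_j=\tau_j-\tau_{j+1}$. We obtain

$$\sum_j\delta_jr_j^{1+a}=(1+a)\int x^a\tilde f\le(1+a)\int x^af\le(1+a)\sum_i i^a\lambda_i .$$

By Hölder's inequality,

$$\sum_n n^b\hat\lambda_n=\sum_j\delta_j\sum_{n\le j}n^b\rho_n\le\sum_j\delta_j\,j^br_j\le\Big(\sum_j\delta_jr_j^{1+a}\Big)^{1-b}\Big(\sum_jj\delta_j\Big)^b .$$

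The last sum equals $\operatorname{Tr}T$, which proves the inequality.

For sharpness, let $G$ be a projection of rank $m$. Let $B$ be $1+\epsilon$ times a projection of rank $n$ onto an orthogonal subspace. The left side is at least $mn^b$. Its ratio to the right side tends to 1 as $\epsilon\to0$, then $n\to\infty$, then $m\to\infty$. □

We now show that there is no further restriction on a decreasing cvPCA spectrum. The construction repeats Example 1 on blocks of growing length.

**Theorem 3.** *Fix closed connected stimulus manifolds of dimensions $d$ and $d+2$. For a sequence $h_1\ge h_2\ge\dots>0$, the following are equivalent.*

1. *$\sum_n n^{2/(d+2)}h_n<\infty$.*
2. *$(h_n)$ is the true spectrum of a smooth code in dimension $d+2$.*
3. *$(h_n)$ is the cvPCA spectrum of a smooth code in dimension $d$, with noise of finite variance.*
4. *For every $\epsilon>0$, statement 3 holds with stimulus-independent Gaussian noise, $\operatorname{Tr}B\le\epsilon$, and distinct $\tau_j$.*

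*Proof.* Statements 1 and 2 are equivalent by (4). Statement 4 implies 3, and 3 implies 1 by (4) and Theorem 2. It remains to derive 4 from 1.

Put $C=2^{a+1}(2+a)$. For an integer $n_0$, let $T$ be diagonal in an orthonormal basis $(e_n)$, with entries

$$\tau_n=h_n+\epsilon2^{-n-1}+C\sum_{k\ge\max(n,n_0)/2}k^{b-1}h_k .$$

These are strictly decreasing. If $n_0$ is large enough, then

$$\sum_n(\tau_n-h_n)\le\frac\epsilon2+2C\sum_{k\ge n_0/2}k^bh_k\le\epsilon .$$

For $n>n_0$, the terms with $n/2\le k\le n$ give $\tau_n\ge\frac C2n^bh_n$.

Partition the positive integers into the singletons $\{1\},\dots,\{n_0\}$ and the nonempty sets among

$$I_i=\{n>n_0:(i-1)^{1+a}<n\le i^{1+a}\}.$$

We have $|I_i|\le(2+a)i^a$. For $n\in I_i$ we have $i\le2n^{1-b}$, and so $i^a\le2^an^b$. Therefore

$$\sum_{n\in I_i}\frac{h_n}{\tau_n}\le\frac2C\,|I_i|\,2^ai^{-a}\le1 .$$

The bound of 1 also holds for each singleton.

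Number the blocks in increasing order. Let $\phi_l=\sum\sqrt{h_n}\,e_n$, summed over block $l$, and define $\phi=\sum_l\phi_lv_l$. The covariance $G$ of this code has diagonal $(h_n)$. The Cauchy–Schwarz inequality on each block gives

$$\langle x,Gx\rangle=\sum_l\langle x,\phi_l\rangle^2\le\sum_n\tau_n\langle x,e_n\rangle^2 .$$

Thus $B=T-G$ is positive and has trace at most $\epsilon$, so it is the covariance of a Gaussian noise. With this noise, $u_n=e_n$ and $\hat\lambda_n=h_n$.

Finally, the block $I_i$ has number at most $n_0+i$, and $\sum_ii^a\sum_{n\in I_i}h_n\le2^a\sum_nn^bh_n<\infty$. Hence $\phi$ is smooth. □

For example, a smooth code for an angle has $\lambda_n=o(n^{-3})$. Its cvPCA spectrum can equal $n^{-p}$ at every rank precisely when $p>5/3$.

## 3. Orthogonal noise with finite data

The noise in Theorem 3 was designed to be unfavorable. We now take noise orthogonal to the signal, as in theorems 2 and 8 of Ref. [1]. Those theorems fix the rank and let the sample grow. We let the rank grow too.

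### 3.1 A Gaussian model

Fix $\alpha>1$ and $0<\beta<\alpha$. There are two families of modes. The signal family $\mathcal I$ has variances $i^{-\alpha}$ for $i\ge1$. The noise family $\mathcal J$ has variances $\sigma j^{-\beta}$, for all $j\ge1$ if $\beta>1$, and for $1\le j\le N$ if $\beta\le1$.

Write $\theta_k$ for the variance of mode $k$. Let $x_k\in\mathbb R^N$ be independent centered Gaussian vectors with covariance $I/N$. Throughout this section,

$$G=\sum_{k\in\mathcal I}\theta_kx_kx_k^\top,\qquad T=\sum_{k\in\mathcal I\cup\mathcal J}\theta_kx_kx_k^\top, \tag{5}$$

and $\tau_j,u_j,\hat\lambda_j,\rho_j$ refer to these matrices. They describe two different experiments.

**Example 2** ($N$ cells, unlimited stimuli). Give each cell $c$ independent standard Gaussian loadings $\xi_k(c)$. Its tuning curve is $\sum_{i\in\mathcal I}\sqrt{\theta_i}\,\xi_i(c)v_i(s)$. Its noise is $\sum_{k\in\mathcal J}\sqrt{\theta_k}\,\xi_k(c)\zeta_k$, where the standard Gaussians $\zeta_k$ are redrawn on every trial.

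The loadings are orthonormal over the population of cells, so the noise is orthogonal to the signal. The code is smooth if $\alpha>1+2/d$. The signal and total covariances of $N$ random cells, divided by $N$, are the matrices (5).

**Example 3** ($N$ stimuli, the whole population). Assign orthonormal directions $e_k$ to the modes. Let the coordinates along them be independent centered Gaussians of variance $\theta_k$. Signal coordinates are drawn once per stimulus, and noise coordinates once per trial.

The first data matrix then satisfies $F_1e_k=\sqrt{N\theta_k}\,x_k$, so $F_1F_1^\top/N=T$. Its principal components are the unit vectors

$$\psi_j=\tau_j^{-1/2}\sum_k\sqrt{\theta_k}\,(x_k\cdot u_j)\,e_k .$$

Let $x_k'$ denote the noise vectors of the second repeat. The cvPCA estimate is

$$\frac1N(F_1\psi_j)\cdot(F_2\psi_j)=\hat\lambda_j+\sum_{k\in\mathcal J}\theta_k(x_k\cdot u_j)(x_k'\cdot u_j). \tag{6}$$

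Its mean over the second repeat is $\hat\lambda_j$.

We examine ranks comparable to $n=n(N)$. Put

$$t=\sigma n^{-\beta},\qquad m=t^{-1/\alpha},\qquad \ell_j=\frac\beta\alpha\,\sigma^{1-1/\alpha}j^{-\alpha_*}.$$

Thus $m$ counts the signal modes above variance $t$, and $\ell_n=(\beta/\alpha)\,mt/n$.

Write $X\ll Y$ if $X\le N^{-c}Y$ for some fixed $c>0$ and all large $N$. The amplitude $\sigma$ may depend on $N$. We assume throughout that

$$1\ll m\ll n\ll N. \tag{7}$$

This holds for fixed $\sigma$ and $n=\lfloor N^\gamma\rfloor$ with $0<\gamma<1$. In that case $mn\gg N$ means $\gamma>\alpha/(\alpha+\beta)$.

Fix $K>1$ and let $\mathcal R=\{j:n/K\le j\le Kn\}$. Limits are taken as $N\to\infty$, in probability where random. Constants may depend on $\alpha,\beta,K$.

### 3.2 Preliminary estimates

Let $S(x)=\sum_k\min(1,\theta_k/x)$. Comparison with integrals gives $S(t)\ll N$, and $S(t)=O(n)$ if $\beta>1$. For every $x>0$,

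$${\sum_k}'\frac{\theta_k}{|\theta_k-x|}\le CS(x)\log(2+S(x)). \tag{8}$$

The prime omits, in each family, the smallest variance $\ge x$ and the largest variance $<x$. To verify (8), note that a term with $\theta_k\notin[x/2,2x]$ is at most $2\min(1,\theta_k/x)$. The other terms have index at most $2S(x)$ in their family. Their variances are therefore spaced by at least $cx/S(x)$, and they contribute a harmonic sum.

For $\operatorname{Im}w>0$, define

$$F(w)=\sum_k\frac{\theta_k}{\theta_k-w},$$

and let $F_{\mathcal I}$ be the sum over signal modes only. Each term has modulus at most $|w|/\operatorname{Im}w$. Since $|\theta-w|\ge|\theta-|w||$, (8) gives

$$|F(w)|\le CS(|w|)\log(2+S(|w|))+4|w|/\operatorname{Im}w . \tag{9}$$

**Lemma 1.** *For every fixed $K$, $\ \max_{j\in\mathcal R}|\tau_j/(\sigma j^{-\beta})-1|\to0$.*

*Proof.* At most $S(t)\log N=o(N)$ modes have $\theta_k\ge t/\log N$. The Gram matrix of $o(N)$ of the vectors $x_k$ tends to the identity in operator norm (Ref. [13], theorem II.13). So the nonzero eigenvalues of this part of $T$ are its ordered variances, up to a uniform factor $1+o(1)$.

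For any set of modes, Gordon's inequality (Ref. [14], proposition 10.1) gives

$$\mathbb E\Big\|\sum\theta_kx_kx_k^\top\Big\|^{1/2}\le(\max\theta_k)^{1/2}+\Big(\frac1N\sum\theta_k\Big)^{1/2}.$$

The remaining modes have $\sum\theta_k\le tS(t)$, so their part of $T$ has norm $o(t)$. Since $m\ll n$, the $j$th largest of all the variances is $(1+o(1))\sigma j^{-\beta}$ for $j\in\mathcal R$. □

Fix $\kappa=2K^\beta$. With probability tending to 1, all $\tau_j$ with $j\in\mathcal R$ lie in $\mathcal E=[t/\kappa,\kappa t]$.

### 3.3 Below $\sqrt N$, signal and noise stay separate

**Theorem 4.** *Assume (7), $\beta>1$ and $n^2\ll N$. Let $k=k(N)$ be a mode with $\theta_k\asymp t$, whose variance differs from every other by at least $2t/(n\log N)$. Then there is a random rank $j$ with $\tau_j/\theta_k\to1$ and $\rho_j-1_{k\in\mathcal I}\to0$.*

*Proof.* The operator $W$ with entries $\sqrt{\theta_l\theta_{l'}}\,x_l\cdot x_{l'}$ has eigenpairs $(\tau_j,\psi_j)$, and $\rho_j=\sum_{l\in\mathcal I}\langle\psi_j,e_l\rangle^2$. Let $\Theta=\operatorname{diag}(\theta_l)$ and $\delta=t/(n\log N)$. On the circle $|z-\theta_k|=\delta$, write

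$$W-z=|\Theta-z|^{1/2}(U+Y)|\Theta-z|^{1/2},\qquad U=(\Theta-z)\,|\Theta-z|^{-1}.$$

The operator $U$ is unitary. Let $d_l$ be the maximum of $\theta_l/|\theta_l-z|$ on the circle. By (8) and the gap assumption, $\sum d_l=O(n\log N)$. Everywhere on the circle,

$$\|Y\|^2\le\chi^2:=\sum_{l,l'}d_ld_{l'}(x_l\cdot x_{l'}-1_{l=l'})^2,\qquad \mathbb E\chi^2\le\frac2N\Big(\sum d_l\Big)^2\to0 .$$

When $\chi<1/2$, the resolvents of $W$ and $\Theta$ differ by at most $2\chi/\delta$ on the circle. By contour integration, their spectral projections for the enclosed disc differ by at most $2\chi$. So the disc contains exactly one $\tau_j$, and $|\langle\psi_j,e_k\rangle|\to1$. □

### 3.4 The resolvent above $\sqrt N$

From now on, assume $n^2\gg N$. Define

$$\mu=\log^5N,\qquad y_0=\mu^2t/n,\qquad \Gamma=tn/N .$$

The scale $y_0$ is slightly above the spacing of the $\tau_j$. The scale $\Gamma\gg y_0$ will be the range of variances over which sampling mixes the modes. For $z$ with $y=\operatorname{Im}z>0$, put

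$$R=(T-z)^{-1},\qquad g=\frac1N\operatorname{Tr}R,\qquad w=-\frac1g,\qquad H_{kl}=\sqrt{\theta_k\theta_l}\;x_k^\top Rx_l,$$

$$M=\sum_j\frac{y^2}{|\tau_j-z|^2}=Ny\operatorname{Im}g=\frac{Ny\operatorname{Im}w}{|w|^2}.$$

The Cauchy–Schwarz inequality gives $\operatorname{Im}g\ge y|g|^2$, so $\operatorname{Im}w\ge y$. We work on the rectangle

$$D=\{z:\ t/(2\kappa)\le\operatorname{Re}z\le2\kappa t,\ \ y_0\le y\le N^{C_0}\},$$

where $C_0$ is a large constant.

*Truncation.* In the resolvent estimates we keep only the modes of index at most $N^{C_1}$ in each family. By (7), $t$ and $\sigma$ lie between fixed powers of $N$. For large $C_1$, the expected trace of the discarded part is below any prescribed power of $N$. Also $\|R\|\le1/y_0$ on $D$.

By the resolvent identity, restoring the discarded modes therefore changes each trace estimated below by less than any prescribed power of $N$. This holds uniformly on $D$, with probability tending to 1. We may thus estimate these traces in the truncated model and apply the results to the eigenvectors of (5).

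*Concentration.* A superscript $(k)$ or $(kl)$ means that these modes are removed from $T$. Removing one mode changes $\operatorname{Tr}R$ by at most $1/y$. Hence $R^{(k)}$ and $R^{(kl)}$ have squared Hilbert–Schmidt norm at most $(M+2)/y^2$.

For a complex symmetric $Q$ independent of $x_k,x_l$, and $s\ge1$, the Hanson–Wright inequality [15] gives

$$\mathbb P\Big(\big|x_k^\top Qx_l-1_{k=l}\operatorname{Tr}Q/N\big|>s\|Q\|_{\rm HS}/N\Big)\le Ce^{-cs}.$$

Apply this with $s=\log^2N$, for all pairs of modes, on a polynomially fine grid in $D$. Require also that all $\|x_k\|\le2$. The expressions involved then have polynomially bounded derivatives in $z$, so the bounds extend from the grid to $D$.

We obtain an event $\Omega$, whose complement has probability smaller than every power of $N$, on which

$$|x_k^\top R^{(k)}x_k-g|,\quad|x_k^\top R^{(kl)}x_k-g|,\quad|x_k^\top R^{(kl)}x_l|\ \le\ C\log^2N\,\frac{\sqrt{M+2}}{Ny} \tag{10}$$

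for all $k\ne l$ and $z\in D$. Wherever $M\ge\mu$, the right side is $o(\operatorname{Im}g)$. On $\Omega$ we also have $M\ge N/2$ on the top edge of $D$, if $C_0$ is large enough. All error terms on $\Omega$ below have deterministic bounds, uniform in the modes and in the spectral parameter.

**Lemma 2.** *For $E\in\mathcal E$ there are non-random numbers $w_E=E+o(t)$, with $\operatorname{Im}w_E\asymp\Gamma$ and $dw_E/dE=1+o(1)$, such that*

$$\operatorname{Im}F(w_E)=\frac\pi\beta\Big(\frac\sigma E\Big)^{1/\beta}+o(n),\qquad \operatorname{Im}F_{\mathcal I}(w_E)=\frac\pi\alpha E^{-1/\alpha}+o(m)+O\Big(\frac Nn\Big). \tag{11}$$

*Put $g_E=-1/w_E$ and $z_E=E+2iy_0$. On $\Omega$, we have $M\ge\mu$ throughout $D$, and*

$$g(z)=g_E+o(\operatorname{Im}g_E)\qquad\text{for }|z-z_E|\le y_0 . \tag{12}$$

*Proof.* **The deterministic sums.** Let $t/(2\kappa)\le E\le2\kappa t$ and $t_0=t/(8\kappa)$. Split $F=F_{\rm hi}+F_{\rm lo}$ according as $\theta_k\ge t_0$ or $\theta_k<t_0$.

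Consider a family with variances $cj^{-p}$, and put $L=(c/t_0)^{1/p}$. The function $x\mapsto(1-wx^p/c)^{-1}$ traces an arc of a circle of diameter $|w|/\operatorname{Im}w$, which bounds its total variation up to a factor $\pi$. The contribution of this family to $F_{\rm hi}(w)$ is therefore

$$L\,\varphi_p(w/t_0)+O(|w|/\operatorname{Im}w),\qquad \varphi_p(\zeta)=\int_0^1\frac{dx}{1-\zeta x^p}. \tag{13}$$

Deforming the path around the pole $x=\zeta^{-1/p}$ continues $\varphi_p$ analytically from the upper half-plane across $(1,\infty)$. There its imaginary part is $(\pi/p)\zeta^{-1/p}$.

Let $f_E=(\sigma/t_0)^{1/\beta}\varphi_\beta(E/t_0)$. Then

$$f_E=O(n),\qquad \frac{df_E}{dE}=O(n/t),\qquad \operatorname{Im}f_E=\frac\pi\beta\Big(\frac\sigma E\Big)^{1/\beta}.$$

Since $m\ll n$, (13) gives

$$F_{\rm hi}(w)=f_E+o(n)\qquad\text{if }w=E+o(t)\text{ and }\operatorname{Im}w\ge y_0. \tag{14}$$

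On the disc $|w-E|\le E/2$, let $\Psi(w)=wF_{\rm lo}(w)/N$. This function is analytic, and real on the real axis. Termwise estimates give

$$|\Psi|\le\frac{CtS(t)}N=o(t),\qquad|\Psi'|\le\frac{CS(t)}N=o(1),\qquad|\operatorname{Im}F_{\rm lo}(w)|\le\frac{CS(t)}t|\operatorname{Im}w|. \tag{15}$$

By the contraction principle, the equation

$$w_E-\Psi(w_E)=E+Ef_E/N \tag{16}$$

has a unique solution in the disc, and $w_E=E+o(t)$. Imaginary parts give $\operatorname{Im}w_E\asymp\Gamma$. Differentiation gives $dw_E/dE=1+o(1)$.

The first part of (11) follows from (14) and (15). The second follows from (13), because $t/\Gamma=N/n$ and the signal modes below $t_0$ contribute $O(m\Gamma/t)=o(m)$.

**An equation for $w$.** Work on $\Omega$, at a point of $D$ where $M\ge\mu$. With $q_k=x_k^\top R^{(k)}x_k$, the rank-one inversion formula gives

$$H_{kk}=\frac{\theta_kq_k}{1+\theta_kq_k}.$$

Since $|1+\theta_kg|\ge\theta_k\operatorname{Im}g$, (10) implies

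$$\Big|H_{kk}-\frac{\theta_k}{\theta_k-w}\Big|=\frac{\theta_k|q_k-g|}{|1+\theta_kq_k|\,|1+\theta_kg|}=o\Big(\operatorname{Im}\frac{\theta_k}{\theta_k-w}\Big).$$

Now sum over $k$, using $\sum_kH_{kk}=\operatorname{Tr}(TR)=N(1-z/w)$:

$$N(1-z/w)=F(w)+o(\operatorname{Im}F(w)). \tag{17}$$

We bound the right side by (9). We have $S(|w|)\le CS(t)(1+|z/w|)$, and the logarithm in (9) is $O(\log N)$. Also

$$\frac{|w|}{N\operatorname{Im}w}=\frac y{M|w|}\le\frac1\mu .$$

Hence $|1-z/w|=o(1+|z/w|)$, which forces $w/z=1+o(1)$.

If in addition $z=E+o(t)$, we may insert (14) and (15) into (17). This gives

$$w-\Psi(w)=z+Ef_E/N+o(\Gamma+\operatorname{Im}w). \tag{18}$$

Taking imaginary parts shows that $\operatorname{Im}w\asymp y+\Gamma$.

**Continuity.** Suppose $M<\mu$ somewhere in $D$. Since $M\ge N/2$ on the top edge, there is a point of $D$ with $M=\mu$. At that point $w/z=1+o(1)$ and $\mu\ge Ny^2/|w|^2$, so $y=o(t)$.

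Then (18) applies with $E=\operatorname{Re}z$, and gives $M\ge cNy_0\Gamma/t^2=c\mu^2$. This is a contradiction for large $N$. So $M\ge\mu$ throughout $D$.

Finally, if $|z-z_E|\le y_0$, then $z=E+o(\Gamma)$. Subtracting (16) from (18) and using $|\Psi'|=o(1)$ gives $w=w_E+o(\Gamma)$. Since $\operatorname{Im}g_E\asymp\Gamma/t^2$, this proves (12). □

We record two consequences. First, $\operatorname{Im}g_E\asymp n/(Nt)=\mu^2/(Ny_0)$, so $M(z_E)\asymp\mu^2$ on $\Omega$. Second, put

$$b_k=\frac{\sqrt{\theta_k}}{1+\theta_kg_E},\qquad p_k=|b_k|^2 .$$

At $z=z_E$ on $\Omega$, (10) and (12) give

$$\operatorname{Im}H_{kk}=\frac{\theta_k\operatorname{Im}q_k}{|1+\theta_kq_k|^2}=(1+o(1))\,p_k\operatorname{Im}g_E,\qquad p_k\operatorname{Im}g_E=\operatorname{Im}\frac{\theta_k}{\theta_k-w_E}\le\frac{CN}n. \tag{19}$$

### 3.5 Above $\sqrt N$, no component is a signal component

In the limit of Ref. [1], on the order of $m$ ranks in $\mathcal R$ have $\rho_j=1$. In the sampled model, none comes close.

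**Theorem 5.** *Assume (7) and $n^2\gg N$. Then $\max_{j\in\mathcal R}\rho_j\to0$. If also $mn\ll N$, then with probability tending to 1, $\hat\lambda_j=o(\ell_j)$ for all but $o(n)$ ranks $j\in\mathcal R$.*

*Proof.* Take $E=\tau_j$, which is allowed because the estimates are uniform in $E$. Keep only the $j$th term in the spectral expansion of $\operatorname{Im}\operatorname{Tr}(GR)$. Since $\operatorname{Tr}(GR)=\sum_{k\in\mathcal I}H_{kk}$, (19) gives

$$\hat\lambda_j\le2y_0\operatorname{Im}\operatorname{Tr}\big(GR(z_E)\big)\le Cy_0\operatorname{Im}F_{\mathcal I}(w_E). \tag{20}$$

By (11), $\rho_j\le C\mu^2(m/n+N/n^2)\to0$.

Now suppose $mn\ll N$, and put $\Delta=t/(m\log N)$. Call $E$ exceptional if $\operatorname{Re}w_E$ is within $\Delta$ of a signal variance. The signal variances in $[E/2,2E]$ are spaced by at least $ct/m$, and the others contribute $O(m\Gamma/t)$ to $\operatorname{Im}F_{\mathcal I}(w_E)$. If $E$ is not exceptional, summing inverse squares gives $\operatorname{Im}F_{\mathcal I}(w_E)\le Ct\Gamma/\Delta^2$. Then (20) becomes

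$$\hat\lambda_j\le C\mu^2(\log N)^2\,\frac{mn}N\,\ell_n=o(\ell_j).$$

Since $dw_E/dE=1+o(1)$, the exceptional set is covered by $O(m)$ intervals of length $O(\Delta)$. Here $\Delta\gg y_0$. Because $M(z_E)=O(\mu^2)$, an interval of length $y_0$ in $\mathcal E$ contains $O(\mu^2)$ eigenvalues. The number of exceptional ranks is therefore $O(m\Delta\mu^2/y_0)=O(n/\log N)$. □

### 3.6 A new power law

When $mn\gg N$, the mixing range $\Gamma$ exceeds the spacing $t/m$ of the signal variances. Each component then draws on many signal modes, and its signal variance concentrates.

**Theorem 6.** *In the model (5), assume (7) and $mn\gg N$. Then, in probability,*

$$\frac1n\sum_{j\in\mathcal R}\Big(\frac{\hat\lambda_j}{\ell_j}-1\Big)^2\to0,\qquad\text{where}\quad\ell_j=\frac\beta\alpha\,\sigma^{1-1/\alpha}\,j^{-1-\beta(1-1/\alpha)}. \tag{21}$$

*Moreover, the $n$th largest of all the values $\hat\lambda_j$ is $(1+o(1))\,\ell_n$ in probability.*

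*Proof.* Fix $E\in\mathcal E$, and evaluate resolvents at $z_E$, so that $y=2y_0$. Since $N/n=o(m)$, (11) gives

$$\bar\rho:=\frac{\operatorname{Im}F_{\mathcal I}(w_E)}{\operatorname{Im}F(w_E)}=(1+o(1))\,\frac\beta\alpha\,E^{-1/\alpha}\Big(\frac E\sigma\Big)^{1/\beta}\asymp\frac mn. \tag{22}$$

Let $a_k=1_{k\in\mathcal I}-\bar\rho$ and $A=G-\bar\rho\,T=\sum_ka_k\theta_kx_kx_k^\top$. By (11), (19) and the definition of $\bar\rho$,

$$\sum_ka_kp_k=0,\qquad\sum_k|a_k|p_k=O(\bar\rho Nt),\qquad\sum_ka_k^2p_k\operatorname{Im}g_E=O(\bar\rho n). \tag{23}$$

Consider the trace

$$Z=\operatorname{Tr}\big(A\,\operatorname{Im}R\;A\,\operatorname{Im}R\big)=\sum_{k,l}a_ka_l(\operatorname{Im}H_{kl})^2 .$$

Expanded in the eigenbasis of $T$, it is a sum of non-negative terms. Keeping only diagonal terms gives

$$\sum_{j:\,|\tau_j-E|\le y}(\hat\lambda_j-\bar\rho\,\tau_j)^2\le4y^2Z. \tag{24}$$

We bound $Z$ using its expansion over modes.

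**Equal modes.** By (19) and (23), the terms with $k=l$ total $O(\bar\rho N)$ on $\Omega$. This is $o(\bar\rho^2tn/y)$, because $\bar\rho\,tn/y\asymp mn/\mu^2\gg N$.

**Distinct modes.** Let $X$ have columns $\sqrt{\theta_k}\,x_k$ and $\sqrt{\theta_l}\,x_l$, and put $Q=X^\top R^{(kl)}X$. The resolvent identity gives $X^\top RX=I-(I+Q)^{-1}$, so

$$H_{kl}=\frac{Q_{12}}{(1+Q_{11})(1+Q_{22})-Q_{12}^2}.$$

By (10), (12) and $|1+\theta_kg_E|\ge\theta_k\operatorname{Im}g_E$, the denominator on $\Omega$ is

$$(1+o(1))(1+\theta_kg_E)(1+\theta_lg_E).$$

Write $q=x_k^\top R^{(kl)}x_l$. Then $H_{kl}=(1+o(1))\,b_kb_lq$, and hence

$$(\operatorname{Im}H_{kl})^2=\tfrac12p_kp_l|q|^2-\tfrac12\operatorname{Re}(b_k^2b_l^2q^2)+o(p_kp_l|q|^2). \tag{25}$$

Averaging first over $x_k$ and $x_l$, we have exactly

$$\mathbb E|q|^2=\frac{\mathbb E\operatorname{Im}g^{(kl)}(z_E)}{Ny},\qquad\mathbb Eq^2=\frac1N\,\mathbb E\,\frac{dg^{(kl)}}{dz}(z_E).$$

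On $\Omega$, the function $g^{(kl)}$ also satisfies (12), since it differs from $g$ by at most $2/(Ny_0)=o(\operatorname{Im}g_E)$. Cauchy's estimate on the disc $|z-z_E|\le y_0$ shows that its derivative at $z_E$ is $o(\operatorname{Im}g_E/y)$.

The variable $q$, the function $g^{(kl)}$ and its derivative have polynomially bounded moments. So the complement of $\Omega$ contributes negligibly to these expectations. Therefore (25) gives, uniformly in $k\ne l$,

$$\mathbb E\big[1_\Omega(\operatorname{Im}H_{kl})^2\big]=\big(\tfrac12+o(1)\big)\,p_kp_l\,\frac{\operatorname{Im}g_E}{Ny}.$$

The leading term factorizes, and (23) gives

$$\sum_{k\ne l}a_ka_lp_kp_l=-\sum_ka_k^2p_k^2\le0 .$$

The error terms total $o\big((\bar\rho Nt)^2\operatorname{Im}g_E/(Ny)\big)=o(\bar\rho^2tn/y)$. Together with the equal modes, this proves

$$\mathbb E[1_\Omega Z]=o(\bar\rho^2tn/y),\qquad\text{uniformly in }E\in\mathcal E .$$

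**Summing over windows.** Cover $\mathcal E$ by $O(t/y)$ intervals of radius $y$, with non-random centers in $\mathcal E$. Let $\bar\rho_j$ be the value of (22) for an interval containing $\tau_j$. By (24) and Markov's inequality,

$$\sum_{j\in\mathcal R}(\hat\lambda_j-\bar\rho_j\tau_j)^2=o\big(n\,(mt/n)^2\big)=o(n\ell_n^2)$$

in probability. Lemma 1 and (22) give $\bar\rho_j\tau_j=(1+o(1))\ell_j$ uniformly on $\mathcal R$. This proves (21).

**Sorting.** Apply Theorem 1 to the matrices (5), with ranks $n'=\lfloor Kn\rfloor$ and $m'=\lceil K^{\beta/\alpha}m\rceil$. The eigenvalues of $G$ beyond rank $m'$ sum to at most $\sum_{i>m'}i^{-\alpha}\|x_i\|^2$. By Chebyshev's inequality, this is at most twice its mean with probability tending to 1. Using Lemma 1 for $\tau_{n'+1}$, we get

$$\hat\Lambda_{n'}\le CK^{1-\alpha_*}\,n\ell_n$$

with probability tending to 1, where $C$ does not depend on $K$.

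Fix $x>0$, take $K>\max(x,1/x)$, and count the ranks with $\hat\lambda_j>x^{-\alpha_*}\ell_n$.

- Below $\mathcal R$ there are at most $n/K$.
- In $\mathcal R$ there are $(x-1/K+o(1))\,n$, by (21).
- Above $\mathcal R$ there are at most $Cx^{\alpha_*}K^{1-\alpha_*}n$.

Since $K$ is arbitrary and $\alpha_*>1$, the total is $(x+o(1))\,n$. Taking $x$ just below and just above 1 proves the last claim. □

Theorem 5 shows that (21) fails when $mn\ll N\ll n^2$. The threshold $mn=N$ is therefore sharp on the scale of powers of $N$.

**Remark.** In Example 3, the second term of (6) has conditional mean zero and conditional variance at most $N^{-1}\sum_k\theta_k^2(x_k\cdot u_j)^2$. Arguing as for (20), with $E=\tau_j$, this variance is at most

$$\frac{Cy_0}N\sum_k\theta_k\operatorname{Im}\frac{\theta_k}{\theta_k-w_E}=O(\mu^2t^2/N).$$

Indeed, the modes with $\theta_k\le2E$ contribute $O(tn)$ to the sum by (11), and the $O(n)$ others contribute $O(\Gamma)$ each. The variance is $o(\ell_n^2)$ if $n^2\ll m^2N$. Under this extra condition, (21) also holds for the estimate from a single pair of repeats. The condition is automatic for fixed $\sigma$ and $\alpha\le2\beta$.

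### 3.7 Implications for measured exponents

Take Example 2 on a circle, with $\alpha=4$, $\beta=2$ and any fixed $\sigma>0$. The code is smooth, and the noise is orthogonal to the signal and as weak as we wish. Yet for $N^{2/3}\ll n\ll N$, cvPCA follows a power law of exponent $5/2$. A true spectrum with that exponent would rule out smoothness. The range of this law widens as more cells are recorded, so a power law that extends with the size of the dataset need not be the law of the signal.

When $\beta>1$, the exponent in Theorem 6 equals the lowest one that Corollary 1.1 permits for noise of any orientation. When $\beta<1$ and $\sigma$ is fixed, the total noise variance grows with $N$ and the exponent can be lower still. As $\beta\to0$ it approaches 1 for every $\alpha$, although over a narrowing range of $\gamma$.

There is also a positive conclusion. With unlimited data, finite noise variance and power-law spectra, a measured exponent $\hat\alpha<2$ confines the true one to the interval $[\hat\alpha,\,1/(2-\hat\alpha)]$. An asymptotic value of 1.04, the figure fitted for natural images in Ref. [1], would place $\alpha$ between 1.04 and 1.042 without any assumption on the orientation of the noise. A value of $3/2$ would place it only between $3/2$ and 2.

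These statements are asymptotic, and they do not by themselves correct exponents fitted over a fixed range of ranks. Section 3 also uses Gaussian modes, and it does not treat finite numbers of cells and stimuli simultaneously.
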